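# Boolean MAP Inference versus Maximum Expected Utility on Minor-Closed Topologies: A Quasi-Polynomial Gap under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum a posteriori inference in Bayesian networks (MAP) and maximum expected utility computation in influence diagrams (MEU) are polynomially equivalent, but the known reductions change the shape of the graph. We determine what remains of the equivalence when both problems are confined to one minor-closed class of graphs. Variables are Boolean, the class constrains the moral graph of the network and the skeleton of the diagram, and diagrams have bounded in-degree and boundedly many value variables. We prove that MEU is polynomial if the class omits some chain of triangles and some fan with pendant leaves, and is NP-complete or NP^PP-complete otherwise. MAP has the same hard classes, but behaves differently on the others. On a class where MEU is polynomial, MAP can be solved in time $n^{O(\log n)}$ and, under the Exponential Time Hypothesis (ETH), not in time $n^{o(\log n)}$. Thus the two problems reduce to each other within every class in quasi-polynomial time, and under ETH polynomial time does not always suffice.

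**Keywords:** Bayesian networks, influence diagrams, graph minors, intermediate complexity.

## 1 Introduction

The MAP problem asks for the most probable values of some variables of a Bayesian network, after the others have been observed or summed out [21]. The MEU problem asks for the best strategy in an influence diagram whose decisions are taken with limited information [13]. Both are NP^PP-complete, and both are NP-complete under bounded treewidth [21,5].

Mauá [16] gave explicit reductions between the two problems that increase treewidth by at most five. He observed that they create loops, and asked for reductions that preserve the topology. He singled out two Boolean cases: polytree-shaped diagrams with one value variable, which are tractable [18], and tree-shaped networks, whose complexity was open.

If both problems are measured by their skeletons, the answer is negative unless P = NP, since Boolean MAP is NP-hard on polytrees [3]. The moral graphs of those polytrees, however, are full of triangles. We therefore fix a minor-closed class $\mathcal G$ and compare Boolean MAP on networks whose *moral graph* is in $\mathcal G$ with Boolean MEU on diagrams whose *skeleton* is in $\mathcal G$. Diagrams have bounded in-degree and boundedly many value variables. For the class of forests, this pairs tree-shaped networks with polytree-shaped diagrams, as above. We prove the following classification.

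| The class $\mathcal G$ | MEU | MAP |
|---|---|---|
| omits a triangle chain and a toothed fan | polynomial | quasi-polynomial |
| does not, but omits a planar graph | NP-complete | NP-complete |
| contains all planar graphs | NP^PP-complete | NP^PP-complete |

Our main result is that, under ETH, the gap in the first row is real. Glue any number of graphs with at most three independent cycles at one common node. On the resulting class MEU is polynomial, while MAP can be solved in time $n^{O(\log n)}$ and, under ETH, not in time $n^{o(\log n)}$. Under that hypothesis MAP is neither polynomial nor NP-hard on this class, and it has no polynomial-time reduction to MEU on the same class. We know of no earlier minor-closed class on which MAP was shown to have intermediate complexity.

We first fix notation for graphs (Sec. 2), networks (Sec. 3) and diagrams (Sec. 4). We then prove the quasi-polynomial lower bound (Sec. 5) and the completeness results (Sec. 6). The upper bounds come from one propagation algorithm (Sec. 7), which we analyze on paths and chains (Sec. 8) and then on whole graphs (Sec. 9). We close with what remains open (Sec. 10).

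## 2 Concepts from Graph Theory

The *skeleton* of a directed acyclic graph is obtained by forgetting directions. The *moral graph* also joins every two nodes with a common child. We write $N(C)$ for the set of nodes outside $C$ that have a neighbor in $C$, and we identify a set of nodes with the subgraph it induces. A *bridge* is an edge that lies on no cycle. By a *block* we mean a maximal 2-connected subgraph, so a block has at least three nodes.

A *minor* of a graph is obtained by deleting nodes and edges and contracting edges. A minor-closed class that omits a planar graph has bounded treewidth [22]. We use three families of graphs.

- The *triangle chain* $\Delta_L$ is a path with $L$ edges, plus one new node for each edge, adjacent to both of its ends.
- The *toothed fan* $\Phi_L$ is a path with $L$ nodes, plus an apex adjacent to all of them and one leaf attached to each of them.
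- A *bouquet* is obtained from disjoint connected graphs, its *petals*, by choosing one node in each and identifying the chosen nodes into a *hub*. Each petal must have at most three edges outside a spanning tree.

Let $\mathcal B$ be the class of subgraphs of bouquets. It is minor-closed, and it contains neither $\Delta_7$ nor $\Phi_5$.

Huynh et al. [11, Theorem 1] proved that graphs with no $2\times k$ grid minor can be colored with a number of colors depending only on $k$, so that every 2-connected subgraph has a color that occurs exactly once in it. As $\Delta_L$ is a minor of the $2\times(2L+1)$ grid, this applies to graphs with no $\Delta_L$ minor.

## 3 Bayesian Networks and the MAP Problem

All variables take two values, which we label as convenient. All parameters are rational, and $n$ denotes the size of the input in bits.

A Bayesian network defines the distribution $P(\mathbf X)=\prod_X P(X|\mathrm{pa}(X))$. Given MAP variables $\mathbf M$ and evidence $\mathbf e$, the MAP problem is to compute $\max_{\mathbf m}P(\mathbf m,\mathbf e)$. We write MAP($\mathcal G$) for its restriction to moral graphs in $\mathcal G$. Completeness statements and reductions refer to deciding whether the optimum exceeds a given rational.

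De Campos [3] proved NP-hardness for Boolean polytrees, and gave an approximation scheme for bounded treewidth and cardinality. He later reported experiments suggesting that Boolean trees may be tractable [4].

ETH states that 3-SAT on $r$ variables cannot be solved in time $2^{o(r)}$. By the sparsification lemma [12] and the textbook reduction, it implies that Subset Sum with $r$ numbers of $O(r)$ bits cannot be solved in time $2^{o(r)}$.

## 4 Influence Diagrams and the MEU Problem

An influence diagram has chance variables with probability tables, decision variables, and childless value variables with utility tables. A strategy gives each decision a policy, which is a function of its parents. Perfect recall is not assumed. The MEU problem is to maximize the expected sum of the utilities.

Fix any integer $d\ge4$. We write MEU($\mathcal G$) for the restriction to diagrams with in-degree at most $d$, at most $d$ value variables, and skeleton in $\mathcal G$. The skeleton includes the value nodes and the arcs into decisions. Nodes with no directed path to a value node are irrelevant, and we always delete them.

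Mauá et al. showed that Boolean polytrees are tractable with one value variable and NP-hard with arbitrarily many [18], and that ternary polytrees are NP-hard with one [17].

## 5 Reducing Subset Sum to MAP on Bouquets

We start from the following problem. Given $k\ge2$ nonempty sets $A_1,\dots,A_k\subseteq\{0,\dots,B\}$ and an integer $T$, are there $z_i\in A_i$ with $\sum_iz_i=T$?

The network has one petal for each set. The choice of $z_i$ is made in petal $i$ and slightly shifts the posterior of the hub, on a scale that decreases rapidly with $i$. To keep coarser choices from dictating it, petal $i$ holds copies of them whose influence cancels that of the hub. These copies need the same protection, so their number doubles with each scale. Recursive constructions of a similar kind give the lower bounds on the number of parametric shortest paths [6,20].

Let $K=2^{k-1}$ and $q=1/(100K)$. For $s\ge1$, let $v(s)$ be the exponent of 2 in $s$. Put
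$$c_0=q,\qquad c_s=q^{3^{v(s)}}\quad(1\le s\le K),\qquad \Lambda=\prod_{s=0}^Kc_s,\qquad \nu=\Lambda/2 .$$
Let $\sigma_s=1$ if $s$ has an even number of binary ones, and $\sigma_s=-1$ otherwise. Write $\nu_s=\sigma_s\nu$.

Let $\pi_{-1}$ and $\pi_K$ be uniform on $\{-1,1\}$. For $0\le s<K$, let $\pi_s$ give probability $1/5$ to $2\sigma_s$ and $4/5$ to $-\sigma_s/2$. This distribution has mean 0, variance 1 and third moment $3\sigma_s/2$. Build a network as follows.

1. Add a root $X\in\{-1,1\}$ with prior proportional to $(1-X\Lambda/3)^k$.
2. In each of $k$ petals add a chain $Y_{-1}\to Y_0\to\dots\to Y_K$, with $Y_{-1}$ uniform and $P(y_s|y_{s-1})=\pi_s(y_s)(1+c_sy_{s-1}y_s)$.
3. In each petal add a child $R\in\{-1,1\}$ of $X$ and $Y_{-1}$, with probability proportional to $1+X(Y_{-1}R-\Lambda)/3$.
4. In each petal add a child of $R$ and $Y_K$ that is true exactly when $R=Y_K$, and observe it to be true.

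*Remark 1.* The moral graph is a bouquet of treewidth two. It remains so when we attach leaves below.

A *post* is a pair $p=(j,s)$ with $1\le j\le k$ and $0\le s<2^{j-1}$. We write $Y_p$ for the variable $Y_s$ of petal $j$, and $\nu_p=\nu_s$. The post $(j,0)$ is the *leader* of *level* $j$. A post $(j,s)$ with $s>0$ is a *follower* of level $v(s)+1$. The level of $p$ is denoted $\ell(p)$. There are fewer than $2K$ posts.

**Lemma 1.** *Given the evidence, each $Y_p$ has mean zero. The covariance $Q_{pp'}$ of $Y_p$ and $Y_{p'}$ is $\nu_p\nu_{p'}$ if the posts lie in different petals. It is $\Gamma_{ss'}=\prod_{s<u\le s'}c_u$ if they occupy positions $s\le s'$ of one petal.*

*Proof.* Let $\mathrm E_0$ denote expectation in the chain of step 2. That chain has marginals $\pi_s$, and satisfies $\mathrm E_0[Y_s|Y_{s-1}]=c_sY_{s-1}$ and $\mathrm E_0[Y_{s-1}|Y_s]=c_sY_s$. Its covariances are therefore $\Gamma_{ss'}$, and $\mathrm E_0[Y_{-1}Y_K]=\Lambda$.

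The prior of $X$ cancels the normalizing constants of step 3. Given the evidence, $X$ is thus uniform, and the petals are independent given $X$, with density $1+X(Y_{-1}Y_K-\Lambda)/3$ relative to the chain. Averaging over $X$ shows that each petal has the law of the chain. Finally,
$$\mathrm E[Y_s|X]=X\,\mathrm E_0[Y_{-1}Y_sY_K]/3=X\Lambda\,\mathrm E_0[Y_s^3]/3=X\nu_s,$$
which gives the covariances across petals. □

Let $\rho_i=\Gamma_{0,2^{i-1}}=q^{2\cdot3^{i-1}-2^{i-1}}$. For $1\le i<k$ we have
$$c_u\le q^{3^i}\le q\rho_i\ \text{ if } u \text{ is a positive multiple of } 2^i,\qquad \nu\le q^2\rho_i. \tag{1}$$
Set $\delta=\nu^2/(20KB)$ and $\eta=\delta^{2k}/200$, where we may assume $B\ge1$.

**Lemma 2.** *There are rationals $t_p$, computable in time polynomial in $K$ and $\log B$, with the following properties. Here $w_{pp'}=Q_{pp'}t_pt_{p'}$.*

*(a) Every post has $\nu_pt_p>0$. Leaders have $1/2\le\nu t_p\le1$, and followers of level $i$ have $|t_p|\le2\nu/\rho_i$.*

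*(b) If $\ell(p')=j>i$, then $\sum_{\ell(p)=i}w_{pp'}$ equals $-2\eta\delta^{-i-j}$ when $p'$ is a leader, and zero otherwise.*

*Proof.* We treat the levels $i=k,\dots,1$ in this order. Followers of level $i$, and posts of level above $i$, occur only in petals $j>i$. In such a petal the posts of level above $i$ are at the multiples $s$ of $2^i$, and those of level $i$ are at the positions $s+2^{i-1}$. For each of these multiples $s$ impose
$$\sum_{s'\text{ of level }i}(\Gamma_{ss'}-\nu_s\nu_{s'})\,t_{(j,s')}=-\nu_s+f_s, \tag{2}$$
where $\Gamma$ is symmetric, $f_0=-2\eta\delta^{-i-j}/t_{(j,0)}$, and $f_s=0$ for $s>0$. Note that $|f_0|\le\nu/50$.

Pair $s$ with $s+2^{i-1}$. The paired entry of $\Gamma$ is $\rho_i$, and all other entries in (2) are at most $q\rho_i$ by (1). So the matrix of (2) is $\rho_i(I+E)$, where the absolute row sums of $E$ are at most $2qK=1/50$. The system has a unique solution, and $\rho_it_{(j,s+2^{i-1})}$ differs from $-\nu_s$ by less than $\nu/2$. Since $-\nu_s=\nu_{s+2^{i-1}}$, the followers satisfy (a).

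Choose $t_{(i,0)}$ so that $\sum_{\ell(p)=i}\nu_pt_p=1$. The followers contribute at most $4K\nu^2/\rho_i\le1/2$, so the leader satisfies (a). By Lemma 1 and (2), $\sum_{\ell(p)=i}Q_{pp'}t_p=f_s$ for $p'=(j,s)$. This is (b).

The matrices in (2) do not depend on earlier solutions. Each new $t_p$ is an affine function of the numbers $1/t_{(j,0)}$ with $j>i$, and its coefficients have polynomial size. Over all $k$ levels, bit sizes therefore grow by a factor $2^{O(k)}$. □

Give each post an integer $x_p\in[0,B]$. Write $z_i=x_{(i,0)}$ and $r_p=x_p-z_{\ell(p)}$. Define
$$F(x)=-\frac12\sum_{\substack{\{p,p'\}\\ \ell(p)=\ell(p')}}\delta^{2\ell(p)}w_{pp'}(x_p-x_{p'})^2+\sum_{\ell(p)<\ell(p')}\delta^{\ell(p)+\ell(p')}w_{pp'}x_px_{p'}-\eta\Big(\sum_iz_i^2-2T\sum_iz_i+T^2\Big).$$

**Lemma 3.** *We have $F(x)\le0$, with equality exactly when all $r_p$ vanish and $\sum_iz_i=T$. The coefficient of each $x_p^2$ in $F$ is nonpositive.*

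*Proof.* By Lemma 2(b), the last two terms of $F$ add up to
$$\sum_{\ell(p)<\ell(p')}\delta^{\ell(p)+\ell(p')}w_{pp'}\,r_p\,x_{p'}-\eta\Big(\sum_iz_i-T\Big)^2. \tag{3}$$
We have $|Q_{pp'}|\le1$, $|t_{p'}|\le1/\nu$ and $|r_p|\le r_p^2$. By the choice of $\delta$, the sum in (3) is at most $\frac{\nu}{10}\sum_p\delta^{2\ell(p)}|t_p|r_p^2$.

Now consider pairs of one level $i$. Pairs in different petals have $w_{pp'}>0$. The leader is the only post of level $i$ in its petal, and its weight with a follower $p$ is at least $\nu|t_p|/2$. By (1) and Lemma 2(a), the weights between $p$ and the other followers of level $i$ in its petal have absolute sum at most $2qK\nu|t_p|=\nu|t_p|/50$. This proves the claim about squares.

Using $(x_p-x_{p'})^2\le2r_p^2+2r_{p'}^2$ within petals, the first term of $F$ is at most $-\frac{\nu}{5}\sum_p\delta^{2\ell(p)}|t_p|r_p^2$. Hence
$$F(x)\le-\frac{\nu}{10}\sum_p\delta^{2\ell(p)}|t_p|r_p^2-\eta\Big(\sum_iz_i-T\Big)^2,$$
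with equality when all $r_p$ vanish. □

**Lemma 4.** *The problem stated at the start of this section reduces to MAP($\mathcal B$) in time polynomial in $2^k$ and the size of its input.*

*Proof.* For a post $p$, let $a_0<a_1<\cdots$ be the elements of $A_{\ell(p)}$, and put $g_h=a_h-a_{h-1}$. Give $p$ its own bits $m_1,m_2,\dots$, and set
$$x_p=a_0+\sum_hg_hm_h,\qquad \xi_p=\sum_{h<h'}g_hg_{h'}(1-m_h)m_{h'} .$$
Then $\xi_p\ge0$, with equality exactly when the ones precede the zeros. In that case $x_p$ ranges over $A_{\ell(p)}$.

Let $\theta_p=\delta^{\ell(p)}t_p$, and let $-\alpha_p/2$ be the coefficient of $x_p^2$ in $F$. Put
$$\tilde F(m)=F(x)-\sum_p(\alpha_p+\theta_p^2)\xi_p .$$
By Lemma 3, the maximum of $\tilde F$ is zero if the instance has a solution. Otherwise it is at most $-\gamma$, where $1/\gamma$ is a common denominator of the coefficients.

Now let $h$ range over the bits of all posts, let $p(h)$ be the post of bit $h$, and put $\omega_h=\theta_{p(h)}g_h$. Expanding gives rationals $u_0,u_h$ with
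$$\tilde F(m)=u_0+\sum_hu_hm_h+\sum_{h<h'}Q_{p(h)p(h')}\,\omega_h\omega_{h'}m_hm_{h'} .$$
Within one post this uses $Q_{pp}=1$ and the cancellation of the terms in $\alpha_p$.

Let $\phi_h(y,m_h)=1+m_h(\varepsilon\omega_hy+\varepsilon^2u_h)$, with $\varepsilon$ small enough that $0<\phi_h<2$. Attach two leaves to $Y_{p(h)}$ for each bit. The first is a MAP variable with $P(m_h|y)\propto\phi_h(y,m_h)$. The second is observed in a state of probability $(\phi_h(y,0)+\phi_h(y,1))/3$. Up to a computable positive constant, $P(\mathbf m,\mathbf e)$ equals
$$\mathrm E\prod_h\phi_h(Y_{p(h)},m_h)=1+\varepsilon^2(\tilde F(m)-u_0)+\text{error},$$
where the expectation is that of Lemma 1. The error is at most $\varepsilon^3\prod_h(1+2|\omega_h|+|u_h|)$ in absolute value. Some $\varepsilon$ with polynomially many bits makes it smaller than $\varepsilon^2\gamma/3$, and then a threshold separates the two cases. □

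**Theorem 1.** *Under ETH, MAP($\mathcal B$) cannot be solved in time $n^{o(\log n)}$, even on networks of treewidth two.*

*Proof.* Take a Subset Sum instance with $r$ numbers of $O(r)$ bits. Divide them into $k=\lceil\sqrt r\rceil$ groups of at most $k$ numbers, and let $A_i$ be the set of subset sums of group $i$. Lemma 4 produces a network of size $n=2^{O(\sqrt r)}$. Time $n^{o(\log n)}$ would be $2^{o(r)}$. □

## 6 Topologies on Which Both Problems Are Hard

**Lemma 5.** *If $\mathcal G$ is minor-closed and contains all toothed fans or all triangle chains, then MEU($\mathcal G$) is NP-hard, even with one value variable.*

*Proof.* It is NP-complete to decide whether some subfamily of positive integers $t_1,\dots,t_k$ has product $T$ [8, SP14]. Let $\tau=\max_it_i$. Take parentless decisions $D_i\in\{0,1\}$, a fair coin $A\in\{1,2\}$, and chance variables $U_i\in\{-1,1\}$ with
$$\mathrm E[U_i|U_{i-1},A,D_i]=U_{i-1}(t_i^{D_i}/\tau)^A,$$
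where $U_0$ stands for the constant 1. With $t=\prod_it_i^{D_i}$ we get $\mathrm E[U_k|A]=(t/\tau^k)^A$. Let the utility be $4T\tau^kU_k$ if $A=1$, and $-2\tau^{2k}U_k$ if $A=2$. Its expectation is $T^2-(t-T)^2$. The skeleton is a subgraph of $\Phi_{k+1}$.

For triangle chains use independent coins $A_1,\dots,A_k$. Replace $A$ by $A_i$ in the table of $U_i$, and by $A_k$ in the utility. For $i\ge2$, make $U_i$ uniform when $A_{i-1}\ne A_i$. This multiplies the expected utility by $2^{1-k}$. The in-degree is at most four. The skeleton is $\Delta_k$ with a leaf at each $U_i$, which is a minor of $\Delta_{2k}$. □

The triangle-chain case of the next result is essentially that of de Campos [3].

**Lemma 6.** *Under the same assumption, MAP($\mathcal G$) is NP-hard.*

*Proof.* Both families are chordal and have treewidth two. Variable elimination therefore converts any nonzero product of nonnegative clique factors into a proportional Bayesian network with the same moral graph. It suffices to give such factors.

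Take a Subset Sum instance $s_1,\dots,s_k,T$. Let $b=10\sum_is_i$ and $S=b+T$. Choose rationals $g_i\in[0.9,1]$ with $|\ln g_i+s_i/S|\le1/(20kS^2)$, and put
$$f(m)=\Big(b+\sum_is_im_i\Big)\prod_ig_i^{m_i} .$$
At positive integers $y\ne S$, the function $\ln y-y/S$ is at least $1/(6S^2)$ below its value at $S$. Hence comparing $\max f$ with a suitable rational decides the instance.

On $\Delta_k$, let the nodes off the path be the MAP variables. Give triangle $i$ the factor $g_i^{m_i}\left(\begin{smallmatrix}1&s_im_i\\0&1\end{smallmatrix}\right)$, indexed by its two path nodes. Give the ends of the path the factors $(1,b)$ and $(0,1)$. Summing out the path yields $f(m)$.

On $\Phi_{2k}$, let the leaves be the MAP variables $m_1,m_1',\dots,m_k,m_k'$. The leaf $m_i$ puts the factor $g_i^{m_i}(2^{m_i},2^{1-m_i})$ on its path node, and $m_i'$ puts $(2^{1-m_i'},2^{m_i'})$. The other factors depend on the apex.

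- If the apex is 0, use $\left(\begin{smallmatrix}1&2s_i/3\\0&1\end{smallmatrix}\right)$ within pair $i$, the identity between pairs, and end factors $(1,b-\sum_is_i/3)$ and $(0,1)$. When $m=m'$ the sum is $2^kf(m)$.
- If the apex is 1, use $\frac1{15g_i}\left(\begin{smallmatrix}0&4-g_i\\4g_i-1&0\end{smallmatrix}\right)$ within pair $i$, and ones elsewhere. Pair $i$ contributes 1 if $m_i=m_i'$, and at most $6(1+g_i)/(15g_i)<0.9$ otherwise.

Weight the second case by a constant $W$ larger than ten times the total mass of the first. The optimum then has $m=m'$ and equals $W+2^k\max f$. □

**Theorem 2.** *Let $\mathcal G$ be minor-closed and contain all triangle chains or all toothed fans. If it omits a planar graph, MAP($\mathcal G$) and MEU($\mathcal G$) are NP-complete. Otherwise both are NP^PP-complete.*

*Proof.* In the first case treewidth is bounded. For diagrams it stays bounded after moralization, because in-degrees are bounded. Solutions can thus be evaluated in polynomial time, and Lemmas 5 and 6 give completeness.

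In the second case membership is known [21,5], and we reduce from E-MAJSAT [14]. Write the formula as a circuit of fan-in two, and remove crossings with planar crossover gadgets [19]. Insert copy gates so that every two-input gate has at most one outgoing wire. Its two inputs are then consecutive around it, and the moral edge between them can be drawn in that corner. Two such corners never share a wire, so the moral graph is planar.

Make the majority inputs fair coins. Make the existential inputs decisions, or MAP variables with uniform priors. Attach the value variable to the output, or observe the output to be true. □

## 7 Propagating Exposed Messages

We now treat both problems together. Let $G$ be the moral graph or the skeleton, respectively. An instance is a list of nonnegative factors, some of which are chosen from a bounded set of *options*. For MAP, the factors are the tables, the indicators of the evidence, and a choice between two indicators for each MAP variable. For MEU, a chance variable contributes its table and a decision contributes a choice of policy. We shift the utilities so that they are nonnegative.

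From now on $C$ is a set of nodes without value variables. For fixed options, its *message* is defined as follows.

- For MAP, multiply the factors whose scope meets $C$, and sum over $C$.
- For MEU, multiply the factors of the variables in $C$, and sum over those variables of $C$ that have no child outside $C$.

A message depends on at most $(d+1)|N(C)|$ variables, and we regard it as a vector. Constants in $O(\cdot)$ may depend on $\mathcal G$, on $d$ and on a bound for $|N(C)|$.

A member of a finite set $S$ of nonnegative vectors is *exposed* if it is the unique maximizer over $S$ of $\langle w,\cdot\rangle$ for some positive $w$. Let $e(C)$ be the number of exposed messages of $C$. We use three elementary facts.

1. For every $w\ge0$, some exposed vector attains the maximum. To see this, approach $w$ by generic positive vectors. Consequently, the exposed values of a multilinear map with nonnegative coefficients do not change if we discard the unexposed arguments.
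2. A small perturbation of a finite family of vectors does not decrease the number of exposed vectors, or of vertices of the convex hull. Indeed, each witness $w$ still selects a nearby vector. When counting, we may therefore assume that parameters are positive and generic.
3. Suppose the vectors are positive and $w$ exposes $u$. Let $\mu_j=w_ju_j/\langle w,u\rangle$. Then $u$ is the unique maximizer of $\langle\mu,\log u\rangle$, because $\sum_j\mu_j\log(u_j'/u_j)\le\log\sum_j\mu_ju_j'/u_j<0$ for $u'\neq u$.

The third fact is an instance of the variational view of MAP [15]. Propagating pruned sets of messages goes back to [3,17].

**Lemma 7.** *For treewidth at most a constant $\tau$, both problems can be solved in time polynomial in $n$ and in the largest $e(C)$ with $|N(C)|\le\tau+d+1$.*

*Proof.* The messages of a union of disjoint nonadjacent sets are the pointwise products of their messages. The message of $C\cup\{v\}$ is bilinear, with nonnegative coefficients, in the message of $C$ and the option of $v$. In both cases we form all combinations of exposed arguments, and discard unexposed results by linear programming. All entries have polynomial bit size.

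Find an elimination ordering $v_1,v_2,\dots$ of width at most $\tau$ for the non-value nodes [2]. The component of $\{v_1,\dots,v_i\}$ that contains $v_i$ has at most $\tau+d$ neighbors. It is formed by uniting earlier components one at a time and adding $v_i$. Finally, unite all components. The objective is a nonnegative linear function of the last message. □

Consider finite families, each consisting of disjoint open convex subsets of $\mathbb R^D$. A *cell* of their *overlay* is a nonempty intersection of one member from each family.

**Lemma 8.** *The number of cells in an overlay of at least $D$ families is at most the sum, over all choices of $D$ of the families, of the number of cells in their overlay.*

*Proof.* Pick a point in every cell, and shrink each member to the convex hull of the picked points it contains. For a given cell, let $x$ be the point of least norm in the intersection of its shrunken members. By Helly's theorem, $D$ of those members already have no common point in the open ball of radius $\|x\|$ about the origin. These $D$ members determine $x$, and $x$ determines the cell. □

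The next bound is a multiplicative form of the bound for Minkowski sums in fixed dimension [9].

**Lemma 9.** *Let $S_1,\dots,S_r$ be finite sets of nonnegative vectors in $\mathbb R^D$. At most $(\sum_i|S_i|)^D$ of their pointwise products are exposed, and at most $\sum_i|S_i|$ if $D=2$.*

*Proof.* Assume the vectors are positive. Each $S_i$ defines a family of open cones, according to which member uniquely maximizes $\langle\mu,\log u\rangle$. By Fact 3, the factors of an exposed product are such maximizers for one common $\mu$, so they form a cell. Apply Lemma 8; the case $r<D$ is trivial. If $D=2$, then $\mu$ ranges over a segment and we overlay $\sum_i|S_i|$ intervals. □

Adding one node multiplies $e(C)$ by at most its number of options. This gives the rule that we use throughout.

**Corollary 1.** *If $|N(C)|$ and $|Y|$ are bounded, and $C\setminus Y$ is the disjoint union of pairwise nonadjacent sets $C_i$, then $e(C)\le(2+\sum_ie(C_i))^{O(1)}$.*

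## 8 Counting Messages on Paths and Chains

We begin with a fact about layered graphs. For one parameter, polynomial bounds of this kind appear in [7].

**Lemma 10.** *Consider a layered directed graph with $k$ steps, at most $w$ nodes per layer, at most $w$ parallel arcs between two nodes, and arc weights in $\mathbb R^D$. For fixed $w$ and $D$, the convex hull of the weights of its first-to-last paths has $(k+1)^{O(1)}$ vertices.*

*Proof.* Pad the graph so that $k$ is a power of two. A generic $x\in\mathbb R^D$ selects a unique best weight for each connected pair of a first and a last node. Grouping the points $x$ by these selections gives a family of disjoint open convex sets. Let $M(k)$ be the largest number of cells in an overlay of $D$ such families. Then $M(1)$ is bounded.

Given $D$ graphs with $2k$ steps, cut each in half. By Lemma 8, the overlay of the halves has at most $\binom{2D}DM(k)$ cells. Inside one cell, each best weight is one of at most $w$ fixed vectors. Thus at most $Dw^4$ hyperplanes decide all selections, and $M(2k)=O(M(k))$. So $M$ is polynomial, and the hull has at most $w^2M(k)$ vertices. □

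**Lemma 11.** *If $C$ induces a path and $|N(C)|$ is bounded, then $e(C)\le n^{O(1)}$ in both problems.*

*Proof.* For MAP, perturb the tables and the evidence factors to be positive. The MAP variables cut the path into segments. The message is a pointwise product of one vector per segment, which depends only on the values at the ends of that segment. Its logarithm is a path weight in a layered graph of width two. Fact 3 and Lemma 10 apply.

For MEU, at most $d|N(C)|$ nodes of $C$ have a child outside $C$. Every node has a child, so between two nodes with two children on the path lies a node with a child outside. By Corollary 1 we may remove the nodes of both kinds. What remains are directed paths $u_1\to\dots\to u_k$ with messages $P(u_k|z)$, where $z$ is a configuration of boundedly many outside parents.

Label the values $\pm1$, and write $\mathrm E[u_i|u_{i-1},z]=a_i(z)u_{i-1}+b_i(z)$ with $a_1=0$. Then
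$$\mathrm E[u_k|z]=\sum_ib_i(z)\prod_{j>i}a_j(z).$$
The coefficients of chance variables are fixed, while a policy has $a_j(z)\in\{0,1,-1\}$. Read the path backwards, and keep as a state the function of $z$ given by the product of the $a_j$ over the decisions read so far. There are boundedly many states. The $i$th term is determined by the state and the option at $u_i$, so Lemma 10 applies. □

Call $C$ *pendant* if exactly one edge leaves it, say from $v\in C$. For MEU this edge must point outwards. The message is then a distribution of $v$, so $e(C)\le2$. For MAP, the case $D=2$ of Lemma 9 gives
$$e(C)\le2+\sum_He(H), \tag{4}$$
where $H$ ranges over the components of $C-v$. In particular, a pendant tree has $e(C)\le2|C|$.

Call $C$ a *chain* if it consists of an induced path $u_1,\dots,u_k$ and of *teeth*, as follows. The teeth are the components that remain after deleting the path, and each has exactly one neighbor in $G$. The only edges leaving $C$ are $u_0u_1$ and $u_ku_{k+1}$, with $u_0\ne u_{k+1}$. For a chain, let $K=n+\sum_He(H)$, summed over its teeth. Chains are where the two problems part.

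**Lemma 12.** *For MEU, a chain has $e(C)\le K^{O(1)}$.*

*Proof.* No $u_i$ has a child in a tooth, since that child could reach a value node only through $u_i$. So each $u_i$ has a child in $\{u_{i-1},u_{i+1}\}$, and the path is directed away from a single node. By Corollary 1 we may assume $u_0\to u_1\to\dots\to u_k$.

Each $u_i$ has at most $d$ teeth. Their exposed messages and the option of $u_i$ give $K^{O(1)}$ affine maps from $P(u_{i-1}=1)$ to $P(u_i=1)$. The message of $C$ is an affine image of the coefficients of the composition $f$ of the chosen maps. So we count the vertices of the convex hull of these coefficient pairs. Each vertex gives a linear piece of $\max_ff(t)$ or of $\min_ff(t)$, for $t\in\mathbb R$.

Perturb the slopes to be nonzero. For a run of consecutive steps, consider four functions: the upper and lower envelopes of the increasing compositions, and those of the decreasing ones. Each is strictly monotone when it exists. Let $R(k)$ be the largest number of pieces for runs of length at most $k$.

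Split a run in half, and prescribe the direction of monotonicity in each half. The envelope of these compositions is a composition of two of the functions above, so it has at most the sum of their numbers of pieces. Each envelope of the whole run is the maximum of at most two such convex functions, or the minimum of at most two concave ones. Thus $R(2k)\le4R(k)$, while $R(1)\le K^{O(1)}$. □

For MAP we must count the exposed products $m_1T_1\cdots m_kT_k$ of nonnegative $2\times2$ matrices, where each $T_i$ is fixed and each $m_i$ is chosen from a finite set of diagonal matrices. Rows and columns are indexed by $0,1$.

By Fact 2, we assume that the $T_i$ are positive and invertible, that the diagonal entries of the options are positive, and that distinct choices give distinct products. We also assume that the options at each site have distinct ratios $m_i(1)/m_i(0)$, and we order them by this ratio. Relabeling states from left to right makes every $\det T_i$ positive.

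Say that a choice $m$, with product $P(m)$, is *alive at* $\kappa$ if there is a positive matrix $W$ such that $m$ uniquely maximizes $\mathrm{tr}(P(m)W)$ and
$$\det(P(m)W)\big/\mathrm{tr}(P(m)W)^2=\kappa .$$
This number encodes the eigenvalue ratio that governs inference on a single loop [24]. The exchange argument below is modeled on the crossing lemma of Aubry and Le Daeron [1].

**Lemma 13.** *If $m$ and $m'$ are alive at the same $\kappa$, there are no seven sites along which $m_i<m_i'$ and $m_i>m_i'$ alternate.*

*Proof.* Suppose there are. Primed quantities refer to $m'$ and its witness $W'$.

*Step 1: five intervals.* For $0<t\le1$, the power $T_i^t$ is positive and has positive determinant. Indeed, interpolating on the two positive eigenvalues gives $T_i^t=\alpha T_i+\beta I$ with $\alpha>0$ and $\beta\ge0$. We can thus cut the cyclic product $P(m)W$ at any real position $t\in[1,k]$. Let $p(t)$ be the $(1,1)$ entry of the resulting product divided by its trace. Cutting just before or just after a diagonal factor gives the same value, so $p$ is continuous.

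By Fact 3, $m_i$ uniquely maximizes $(1-p(i))\log m_i(0)+p(i)\log m_i(1)$, and similarly for $m_i'$. So $m_i<m_i'$ implies $p(i)<p'(i)$, and symmetrically. Around each of the five middle sites take the maximal open interval on which $p\ne p'$. These intervals are disjoint, and $p=p'$ at their ends. Inside each, the differences between $m$ and $m'$ all have the same direction.

For one such interval, let $P$ be the product inside it and $R$ the rest of the cyclic product. Both are positive. Put
$$\mu_{ab}=\frac{P_{ab}R_{ba}}{\mathrm{tr}(PR)},\qquad x=\frac{P_{00}P_{11}}{P_{01}P_{10}}>1,\qquad y=\frac{R_{01}R_{10}}{R_{00}R_{11}} .$$
Call the interval *good* for $m$ if
$$xy>1\qquad\text{and}\qquad(\mu_{01}+\mu_{10})(x-1)\ge(\mu_{00}+\mu_{11})(y-1). \tag{5}$$

*Step 2: at most two intervals are not good for $m$.* Suppose $\det W\ge0$. Then $y\le1$, so the second condition holds. The first fails only if $\theta(R)\ge\theta(P)$, where $\theta(M)=\det M/(M_{00}M_{11})$. On our factors $\theta$ is submultiplicative and lies in $[0,1]$, and $\theta(W)<1$. Two intervals therefore satisfy $\theta(R_1)<\theta(P_2)$ and $\theta(R_2)<\theta(P_1)$, and they cannot both fail.

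Suppose $\det W<0$. Then $y>1$, so the first condition holds. Take any three intervals, and write the cyclic product as $P_1U_1P_2U_2P_3V$, with $W$ inside $V$. The quantities in (5) do not change if we rescale a factor, or insert a positive diagonal matrix and its inverse at a cut. We may thus assume that all determinants are $\pm1$ and that each $P_j$ and $U_j$ has equal diagonal entries. Conjugating everything by one diagonal matrix also gives $V_{01}=V_{10}$. All of these entries are at least 1.

The second condition now reads
$$\frac{R_{10}}{P_{10}}+\frac{R_{01}}{P_{01}}\ge\frac{P_{00}}{R_{11}}+\frac{P_{11}}{R_{00}} . \tag{6}$$
Let $\pi_j$ be the diagonal entry of $P_j$, and $\beta_j$ its smaller off-diagonal entry. Choose $i$ minimizing $\pi_i\beta_i$, and let $j,h$ be the other two indices. For interval $i$, keeping only some terms of the matrix product gives
$$R_{01},R_{10}\ge\pi_j\pi_h,\qquad R_{00},R_{11}\ge\pi_j\beta_h+\pi_h\beta_j .$$
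The product of these two bounds is at least $\pi_j\beta_j+\pi_h\beta_h\ge2\pi_i\beta_i$, which implies (6). So one of any three intervals is good.

*Step 3: using the common value of $\kappa$.* Fix an interval that is good for both $m$ and $m'$. The distributions $\mu$ and $\mu'$ have equal marginals, so they are determined by $z=\mu_{11}$ and $z'=\mu_{11}'$. Exchanging the names $m$ and $m'$ if needed, assume $z'\ge z$. Exchanging the states 0 and 1 if needed, which preserves this, assume $m'\ge m$ on the interval.

Regard $A=\mu_{01}\mu_{10}$ and $B=\mu_{00}\mu_{11}$ as functions of $z$, and let $s=x/B$. Then $y=sA$, and
$$\kappa=(1-1/x)(1-y)B=\Psi(z,s),\qquad\text{where }\ \Psi(z,s)=(B-1/s)(1-sA).$$
Likewise $\kappa=\Psi(z',s')$. We have
$$\frac{\partial_z\Psi}{AB}=\Big(\frac1{\mu_{01}}+\frac1{\mu_{10}}\Big)\Big(s-\frac1B\Big)-\Big(\frac1{\mu_{00}}+\frac1{\mu_{11}}\Big)\Big(s-\frac1A\Big).$$
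By (5) this is nonnegative at $(z,s)$. As $z$ grows, the first product is positive and increasing, while the second decreases as long as it is positive and is nonpositive afterwards. Hence $\Psi(z',s)\ge\kappa$.

On the other hand, $\partial_s\Psi=1/s^2-AB$. At $z'$ this is negative from $s'$ onwards, because $x'y'>1$. It follows that $s\le s'$. Writing $c=x'/x$, we obtain
$$c\ge\frac{B'}{B}\ge\frac{z'(1-z)}{z(1-z')}\ge1. \tag{7}$$
The middle inequality uses $\mu_{00}'-\mu_{00}=z'-z$ and $\mu_{00}\le1-z'$.

*Step 4: the exchange.* Let $g_{ab}=P_{ab}'/P_{ab}$. Exchanging the choices on the interval strictly decreases both traces, so $\mathrm E_\mu[g]<1$ and $\mathrm E_{\mu'}[1/g]<1$.

Multiplication by a nonnegative matrix of positive determinant preserves the order of vectors by the ratio of their entries. As $m'\ge m$ on the interval, this gives $g_{01},g_{10}\ge g_{00}$. Thus $g_{ab}=g_{00}\,\alpha^a\beta^bc^{ab}$ with $\alpha,\beta\ge1$.

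Reweighting $\mu$ by $c^{ab}$ can only raise the means of $a$ and $b$. Reweighting $\mu'$ by $c^{-ab}$ can only lower them. Jensen's inequality, applied to $\alpha^a\beta^b$ and to its reciprocal under these two distributions, gives
$$\mathrm E_\mu[g]\,\mathrm E_{\mu'}[1/g]\ge\mathrm E_\mu[c^{ab}]\,\mathrm E_{\mu'}[c^{-ab}]=1+\frac{c-1}c\big(cz(1-z')-z'(1-z)\big).$$
By (7) the right side is at least 1, a contradiction. □

**Lemma 14.** *For MAP, a chain has $e(C)\le K^{O(\log n)}$.*

*Proof.* For $k=1$ use Corollary 1. Otherwise the message is $T_0m_1T_1\cdots m_kT_k$, where $m_i$ combines the option of $u_i$ with the messages of its teeth. By Lemma 9, at most $2K$ diagonal matrices are needed in total. By Fact 1 we may drop $T_0$.

Encode a choice by the bits $[m_i\ge o]$, one for each site $i$ and option $o$. A shattered set of bits uses each site at most once. By Lemma 13, the choices alive at one $\kappa$ shatter no seven bits. Sauer's lemma [23] shows that there are at most $(2K+1)^6$ of them. The same holds for every run of consecutive sites.

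We finish by halving, as in Gusfield's bound for parametric paths [10]. The witnesses of a choice form a convex set, so the values at which it is alive form an interval. If a choice is alive at $\kappa$, then so is each half, because the other half can be absorbed into $W$.

Let $M(k)$ be the largest number of choices that are alive somewhere, over runs of length at most $k$. The interval endpoints of two such runs divide the line into at most $8M(k)+1$ points and open intervals. On each of these, at most $(2K+1)^{12}$ fixed pairs of halves are alive. Hence $M(2k)\le K^{O(1)}M(k)$, and $M(1)\le2K$. □

## 9 Counting Messages on Whole Graphs

Assume that $G$ has neither $\Delta_L$ nor $\Phi_L$ as a minor, with $L\ge2$. Put $\lambda=1$ for MEU and $\lambda=\log n$ for MAP.

Let $C$ be connected, with a root $r$. The nodes reached from $r$ through bridges of $C$ induce a tree $F$. Call the components of $C\setminus F$ its *attachments*. Each has exactly one neighbor in $F$, as otherwise a bridge would lie on a cycle.

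**Lemma 15.** *If $|N(C-r)|\le b$ for a constant $b$, then $e(C-r)\le K^{O(\lambda)}$, where $K=n+\sum_He(H)$ and $H$ ranges over the attachments.*

*Proof.* Let $Z=N(C-r)\setminus\{r\}$, and call a set *free* if it has no neighbor in $Z$. For $v\in F-r$, let $C_v$ be the subtree of $F$ at $v$ together with its attachments. A free $C_v$ is pendant, so $e(C_v)\le2K$; for MAP this follows by repeated use of (4).

Suppose $C_v$ is not free. Walk down from $v$, moving from a node $u$ to a child $u'$ as long as both of the following hold.

1. The set $C_{u'}$ is the only component of $C_u-u$ that is not free.
2. The set $C_v\setminus C_{u'}$ is free, or consists only of the nodes of the walk.

Let $u$ be the last node. Then $C_v\setminus C_u$ is empty, a path, or a chain whose teeth are attachments and free subtrees. Corollary 1 with $Y=\{u\}$ and Lemmas 11, 12 and 14 give
$$e(C_v)\le\Big(K^{O(\lambda)}+\sum_{v'}e(C_{v'})\Big)^{O(1)}, \tag{8}$$
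where $v'$ ranges over the children of $u$ for which $C_{v'}$ is not free. Because the walk stopped, each such $v'$ has the following property: $C_v\setminus C_{v'}$ has a neighbor in $Z$ and contains a node off the walk.

Suppose the recursion (8) is nested $2bL$ times. We obtain $2bL$ disjoint connected sets with this property, which contain consecutive segments of one path of $F$. Contract each odd-numbered set together with the segment of the next set. From that next set, keep one node adjacent to the segment as a leaf. The result is a path of $bL$ nodes, each with a leaf and a neighbor in $Z$. Some $L$ of them share this neighbor, which yields a $\Phi_L$ minor.

So (8) has bounded depth, and $e(C_v)\le K^{O(\lambda)}$. The components of $C-r$ are attachments and sets $C_v$, and Corollary 1 finishes the proof. □

**Lemma 16.** *If $|N(C)|$ is bounded, then $e(C)\le n^{O(\lambda^t)}$ for a constant $t$.*

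*Proof.* Color $G$ as in Sec. 2. Give a block with $\chi$ colors the weight $L^\chi$. For connected $C$ and $r\in C$, let $\varphi(C,r)$ be the largest total weight of the blocks of $C$ in which one path starting at $r$ has an edge.

A path has edges in fewer than $L$ blocks. Indeed, each such block has a cycle through the nodes where the path enters and leaves it, and $L$ of these cycles would contract to $\Delta_L$. Thus $\varphi$ is bounded. We prove the bound for $e(C-r)$, for all constant bounds on $|N(C-r)|$, by induction on $\varphi(C,r)$. The lemma then follows from Corollary 1, applied to the components of $C$ and to a root in each.

By Lemma 15 it suffices to bound $e(H)$ for an attachment $H$. There is none if $\varphi=0$. Let $u$ be the neighbor of $H$ in $F$. The edges from $u$ to $H$ are not bridges, and $H$ is connected, so they lie in one block $J\subseteq H\cup\{u\}$. Let $v$ be a node whose color is unique in $J$. By Corollary 1 it suffices to treat each component $H'$ of $H-v$.

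Suppose $H'$ misses $J$. Then $v$ separates $H'$ from the rest of $C$, and the blocks of $H'\cup\{v\}$ are blocks of $C$. Every path from $v$ in this set extends back to $r$ through an edge of $J$. Hence $\varphi(H'\cup\{v\},v)<\varphi(C,r)$, and the induction hypothesis bounds $e(H')$.

Otherwise choose $r'\in H'\cap J$. A path from $r'$ in $H'$ first runs inside $J$, and never returns once it leaves. Its first part meets fewer than $L$ blocks of $H'$, each with fewer colors than $J$. Together they weigh less than $J$. Its second part meets only blocks of $C$, and extends back to $r$ through an edge of $J$. Hence $\varphi(H',r')<\varphi(C,r)$. The induction hypothesis bounds $e(H'-r')$, and therefore $e(H')$. □

**Theorem 3.** *Let $\mathcal G$ be minor-closed and omit some triangle chain and some toothed fan. Then MEU($\mathcal G$) is solvable in polynomial time, and MAP($\mathcal G$) in time $2^{(\log n)^{O(1)}}$.*

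*Proof.* Triangle chains are planar, so treewidth is bounded. Apply Lemmas 7 and 16. □

**Theorem 4.** *MEU($\mathcal B$) is solvable in polynomial time, and MAP($\mathcal B$) in time $n^{O(\log n)}$. Under ETH, the exponent $O(\log n)$ cannot be replaced by $o(\log n)$, and MAP($\mathcal B$) is neither in P nor NP-hard.*

*Proof.* The first claim is a case of Theorem 3. For the second, take $C$ with $|N(C)|$ bounded. By Corollary 1 we may remove the hub and assume that $C$ is connected. It then lies in one petal, and at most $|N(C)|+3$ edges leave it.

Fix a spanning tree of $C$. Mark one node, the ends in $C$ of all leaving edges, and the ends of all non-tree edges. Also mark the branching nodes of the smallest subtree containing these nodes. The number of marks is bounded. Removing the marked nodes leaves pendant trees, and chains whose teeth are pendant trees. By (4), Lemma 14 and Corollary 1, $e(C)\le n^{O(\log n)}$, and Lemma 7 applies.

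The lower bound is Theorem 1. NP-hardness would give a quasi-polynomial algorithm for 3-SAT, contrary to ETH. □

**Corollary 2.** *Let $\mathcal G$ be a minor-closed class containing a graph with an edge. Then MEU($\mathcal G$) reduces to MAP($\mathcal G$) in polynomial time, and MAP($\mathcal G$) reduces to MEU($\mathcal G$) in quasi-polynomial time. Under ETH, MAP($\mathcal B$) has no polynomial-time Turing reduction to MEU($\mathcal B$).*

*Proof.* In the classes of Theorem 2, both problems are complete for the same complexity class. In those of Theorem 3, the reduction can solve its input. The last claim follows from Theorem 4. □

## 10 Conclusions

We compared Boolean MAP, constrained through its moral graph, with Boolean MEU of bounded in-degree and boundedly many value variables, constrained through its skeleton. Within every minor-closed class the two problems are equivalent up to quasi-polynomial time. Under ETH they are not always polynomially equivalent: on bouquets MEU is polynomial, while MAP has intermediate complexity. The difference arises on chains. In a diagram, a chain composes affine maps of one probability. In a network, evidence can close the chain into a loop, and the correlation between its ends can then push the sites in an arbitrary pattern of directions.

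The reductions of Corollary 2 preserve the class of graphs, and need not preserve the individual graph. We have not determined for exactly which classes of Theorem 3 MAP is polynomial. Forests are such a class: eliminating leaves first in Lemma 7 involves only unions of pendant trees, to which (4) and Lemma 9 apply. The simplest case we leave open is that of a moral graph with a bounded number of independent cycles.
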